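# The exact limit of graduated nonconvexity in compressed sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex penalties are usually minimized by continuation: a convex problem is deformed gradually while a local minimum is followed. We determine the smallest error attainable in this way for Gaussian measurements in the proportional regime. The result covers every signal prior with a finite fourth moment and every noise level. It optimizes over all smooth schedules of symmetric penalties along which the followed minimum stays well conditioned, and the answer is a scalar variational formula. For sufficiently sparse Bernoulli–Gaussian signals, separable penalties attain the Bayes-optimal spinodal threshold exactly. For binary signals, every such schedule falls strictly short of it. For any prior, the loss is at most a factor of two in the number of measurements. Replica symmetry breaking alone never causes a loss. A gap arises only through a second stability condition, which we identify.

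## I. Introduction

Compressed sensing recovers a structured signal from fewer linear measurements than unknowns. Nonconvex penalties can reduce the number of measurements, but they create spurious local minima. The usual remedy is continuation, also called graduated nonconvexity [1]. One solves a convex problem, changes the penalty slightly, restarts a local solver from the previous solution, and repeats.

The natural benchmark is Bayes-optimal approximate message passing (AMP) [2,3], which is optimal among first-order methods with a bounded number of iterations [4]. Without noise, it succeeds above the Bayes-optimal spinodal threshold $\alpha_{\rm BO}$. Celentano and Montanari proved that convex symmetric penalties generally miss this benchmark [5]; see [6] for other designs. It has remained unclear how much of the gap nonconvex optimization can close.

Morita, Ricci-Tersenghi and Ohzeki [7] recently combined AMP with a log-sum penalty whose smoothing is adapted to keep the proximal map continuous. Their numerical threshold is slightly above $\alpha_{\rm BO}$. They ask whether other continuation strategies improve it, and how closely other penalties can approach the benchmark. Related gaps appear for SCAD, MCP and $\ell_0$ penalties [8–10]. Replica symmetry breaking enters several of these studies, and glassiness has been proposed as a general reason why local methods lag behind message passing [11].

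Earlier rigorous work treats specified penalties or losses. Path following achieves optimal rates under restricted curvature assumptions [12]. Closest to our setting, Vilucchio *et al.* prove replica symmetric (RS) formulas for global minima under weak convexity and the de Almeida–Thouless (dAT) condition [13]. Montanari and Saeed characterize local minima at sufficiently large sampling ratios [14]. To our knowledge, the optimum over all penalty schedules has not been determined.

We determine this optimum. We construct schedules that approach it, and we prove a matching converse without assuming replica symmetry. We then show that it equals the AMP benchmark for the signal model of [7] at small density, and that it is strictly worse for binary signals.

Three known ideas enter the proofs. Increasing denoisers, including posterior means, are proximal maps [15,16]. The dAT condition makes an AMP iteration contract [17]. Gaussian comparison can be applied after conditioning on AMP iterates [18].

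Section II states the results. Section III constructs RS states and analyzes their stability. Section IV proves the variational formula, and Sec. V compares it with AMP. Section VI discusses the scope of the results.

## II. Problem setting and formulation

### A. Problem formulation

We observe
$$
\mathbf y=\mathbf A\mathbf x^0+\sigma\mathbf w\in\mathbb R^M,\qquad M/N\to\alpha>0,\quad\sigma\ge0 .
$$
The entries $A_{\mu i}\sim\mathcal N(0,1/N)$, $w_\mu\sim\mathcal N(0,1)$ and $x^0_i\sim X$ are independent. The prior $X$ is nonconstant and $\mathbb EX^4<\infty$.

We use the inner product $\langle\mathbf a,\mathbf b\rangle=N^{-1}\sum_ia_ib_i$ and its norm $\|\cdot\|$. Gradients and Hessians refer to this inner product. We write $\langle\mathbf a\rangle$ for the mean entry and $|\cdot|_p$ for unnormalized norms. Scalar functions act entrywise, and "w.h.p." means with probability tending to one.

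Let $h=X+\sqrt t\,\xi$, with $\xi$ an independent standard Gaussian. Put $\eta=\eta_t(h)=\mathbb E[X\mid h]$ and $m(t)=\mathbb E(\eta-X)^2$. Then $\eta'=\operatorname{Var}(X\mid h)/t$, and the derivative formulas of [19] read
$$
\mathbb E\eta'=\frac mt,\qquad m'=\mathbb E\eta'^2,\qquad tm''=2\mathbb E\eta'^3-2\mathbb E\eta'^2-t\,\mathbb E\eta''^2 .\tag{1}
$$
The variable $\eta_t(X+\sqrt t\,\xi)$ is $L^2$-continuous in $t$, being pointwise continuous and uniformly square integrable.

With $\sup\emptyset=0$, the limiting error of Bayes-optimal AMP and its noiseless threshold are
$$
\mathrm{MSE}_{\rm AMP}=\alpha t_{\rm AMP}-\sigma^2,\qquad t_{\rm AMP}=\sup\{t>0:\sigma^2+m(t)\ge\alpha t\},\qquad\alpha_{\rm BO}=\sup_{t>0}\frac{m(t)}t .
$$

### B. Stable continuation

A family $R_\theta\in C^2(\mathbb R)$, $\theta\in[0,1]$, is *regular* if $R_\theta(0)$ and $R'_\theta(0)$ are continuous in $\theta$, and $R''_\theta$ is bounded, uniformly Lipschitz, and continuous in $\theta$ in the supremum norm. A *schedule* is a family of objectives
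$$
F_\theta(\mathbf x)=\frac{|\mathbf y-\mathbf A\mathbf x|_2^2}{2M}+\Phi_\theta\big(\langle R^1_\theta(\mathbf x)\rangle,\dots,\langle R^J_\theta(\mathbf x)\rangle\big).\tag{2}
$$
Here the $R^j_\theta$ are regular, and $\Phi_\theta$ and its first two derivatives are jointly continuous. These functions may depend on the prior, $\alpha$ and $\sigma$, but not on $N$ or the data.

A penalty of the form $\langle R(\mathbf x)\rangle$ is *separable*. We require the penalty at $\theta=0$ to be separable, with $R$ a strictly convex quadratic. Other strongly convex starting penalties can be joined to this one by linear interpolation.

The schedule is *stable* if there is $\kappa>0$ such that, w.h.p., some continuous curve $\mathbf x_\theta$ satisfies
$$
\nabla F_\theta(\mathbf x_\theta)=0,\qquad\|\mathbf x_\theta\|\le1/\kappa,\qquad\nabla^2F_\theta(\mathbf z)\succeq\kappa\ \text{ whenever }\|\mathbf z-\mathbf x_\theta\|\le\kappa .\tag{3}
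$$
Section IV B shows that warm-started gradient descent follows such a curve to any fixed accuracy in $O(1)$ iterations. It also shows that $\|\mathbf x_1-\mathbf x^0\|^2$ converges in probability to a constant. Let $\mathrm{MSE}_\star$ be the infimum of this constant over all stable schedules.

### C. Main results

Let $\mathcal T$ be the set of $t>0$ for which some nondecreasing, locally absolutely continuous function $S=S(h)$ satisfies
$$
\sigma^2+\mathbb E(S-X)^2<\alpha t,\qquad\mathbb ES'<\alpha,\qquad\mathbb ES'^2<\alpha,\qquad\mathbb E[S'\eta']<\alpha .\tag{4}
$$
The third inequality is the dAT condition. Put $t_\star=\sup\big((0,\infty)\setminus\mathcal T\big)$.

**Theorem 1.** For every prior, $\alpha$ and $\sigma$,
$$
\mathrm{MSE}_\star=\alpha t_\star-\sigma^2 .
$$
In particular, for $\sigma=0$ this error vanishes when $\alpha>\alpha_\star$ and is positive when $\alpha<\alpha_\star$, where
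$$
\alpha_\star=\sup_{t>0}\ \inf_{S'\ge0}\ \max\Big\{\frac{\mathbb E(S-X)^2}t,\ \mathbb ES',\ \mathbb ES'^2,\ \mathbb E[S'\eta']\Big\}.\tag{5}
$$

**Theorem 2.**

(a) For every prior and noise level,
$$
\mathrm{MSE}_{\rm AMP}(\alpha)\le\mathrm{MSE}_\star(\alpha)\le\mathrm{MSE}_{\rm AMP}(\alpha/2).
$$
Hence $\alpha_{\rm BO}\le\alpha_\star\le2\alpha_{\rm BO}$. If the last inequality in (4) is deleted, $t_\star$ becomes exactly $t_{\rm AMP}$.

(b) If $X$ is uniform on $\{-1,1\}$ or on $\{0,1\}$, then $\alpha_\star>\alpha_{\rm BO}$.

(c) There is $\rho_0>0$ with the following property. For $X\sim(1-\rho)\delta_0+\rho\mathcal N(0,1)$ and $0<\rho\le\rho_0$, we have $\alpha_\star=\alpha_{\rm BO}$. Moreover, $\mathrm{MSE}_\star=\mathrm{MSE}_{\rm AMP}$ for all $\alpha\ge\alpha_{\rm BO}$ and all $\sigma\ge0$, and separable schedules suffice.

For sparse signals, one majorization step of the log-sum penalty [20] turns small error into exact recovery.

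**Corollary 3.** Let $\sigma=0$ and $\max\{\alpha_\star,\mathbb P(X\ne0)\}<\alpha<1$. There are $\varepsilon>0$ and a stable schedule, with endpoint $\hat{\mathbf x}$, such that w.h.p. $\mathbf x^0$ is the unique minimizer of $\sum_i|x_i|/(|\hat x_i|+\varepsilon)$ subject to $\mathbf A\mathbf x=\mathbf y$.

## III. State evolution and replica symmetric states

### A. State evolution in operator form

We use a form of the Gaussian conditioning method [3,17,21] that describes all the required iterations at once.

Append one coordinate to $\mathbb R^N$, keeping the factor $1/N$ in the inner product. Put $\mathbf e=(0,\dots,0,\sqrt N)$, $\mathbf G=[\sqrt N\mathbf A,-\mathbf w]$ and $\mathbf K=\mathbf G^{\mathsf T}\mathbf G/M$. The loss in (2) equals $\frac12\langle\bar{\mathbf u},\mathbf K\bar{\mathbf u}\rangle$, where $\bar{\mathbf u}=\mathbf x-\mathbf x^0+\sigma\mathbf e$.

For the limit, take standard Gaussians $g_0,g_1,\dots$, independent of each other and of $X$. Let $\mathcal H=L^2(X,g_0,g_1,\dots)$ and $\bar{\mathcal H}=\mathcal H\oplus\mathbb Re$. Let $\mathcal G$ be the closed linear span of the $g_j$.

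Choose an orthonormal basis $a_0=e,a_1,a_2,\dots$ of $\bar{\mathcal H}$ in which $a_j$ depends only on $X,g_0,\dots,g_{j-1}$. To obtain one, list a total family of functions of finitely many variables, including all powers of $g_0$. At each step, orthonormalize the first eligible function outside the current span. Define an isometry $W$ from $\bar{\mathcal H}$ onto $\mathcal G$, and an operator $K$, by
$$
Wa_j=g_j,\qquad K=(I+W/\sqrt\alpha)(I+W^*/\sqrt\alpha).
$$
Given $N$ independent copies of $(X,g_0,g_1,\dots)$, each $f\in\mathcal H$ yields a vector $f^N$ with i.i.d. entries. Set $e^N=\mathbf e$. Inner products of these vectors converge by the law of large numbers.

**Lemma 4.** There is a coupling with $\mathbf x^0=X^N$ such that $\|\mathbf Kf^N-(Kf)^N\|\to0$ in probability for every $f\in\bar{\mathcal H}$. Moreover, for each fixed $n$,
$$
\mathbf K=\sum_{j=0}^n\mathbf k_j\otimes\mathbf k_j+\frac1M\mathbf P_n\mathbf G_n^{\mathsf T}\mathbf G_n\mathbf P_n,\qquad\|\mathbf k_j-(a_j+g_j/\sqrt\alpha)^N\|\to0 .\tag{6}
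$$
Here $(\mathbf k\otimes\mathbf k)\mathbf v=\langle\mathbf k,\mathbf v\rangle\mathbf k$, and $\mathbf P_n$ projects onto the orthogonal complement of $a_0^N,\dots,a_n^N$. The matrix $\mathbf G_n$ is standard Gaussian, has $M-n-1$ rows, and is independent of $X^N,g_0^N,\dots,g_n^N$.

*Proof.* At step $j$, the vector $a_j^N$ is already known. Orthonormalize it against its predecessors to obtain $\tilde{\mathbf a}_j=a_j^N+o(1)$. Rotate the rows of the remaining Gaussian matrix so that the image of $\tilde{\mathbf a}_j$ lies on the first axis. The first row then contributes
$$
\mathbf k_j=\frac{\chi_{M-j}}{\sqrt M}\,\tilde{\mathbf a}_j+\sqrt{N/M}\;\mathbf P_j\mathbf g_j .
$$
Here $\chi_{M-j}$ is a chi variable, and $\mathbf g_j$ is a fresh standard Gaussian vector, completed independently on $\ker\mathbf P_j$. The other rows form a fresh Gaussian matrix on the range of $\mathbf P_j$. Taking $g_j^N$ to be the first $N$ entries of $\mathbf g_j$ gives (6). Once the matrix is exhausted, draw the remaining $g_j^N$ independently.

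For $f\in\operatorname{span}(a_0,\dots,a_n)$, the last term of (6) annihilates $f^N$, and $\langle a_j+g_j/\sqrt\alpha,f\rangle=0$ for $j>n$. This proves the first claim for such $f$. It extends by density, because $\|\mathbf K\|_{\rm op}=O(1)$ w.h.p. ∎

We also write $F_\theta$ for the limiting objective on $\mathcal H$, obtained by replacing $\mathbf K$ with $K$ and averages with expectations.

### B. Replica symmetric states

Call $(t,S)$ *admissible* if $S'$ is Lipschitz, bounded and bounded away from zero, $S$ is increasing, and
$$
\sigma^2+\mathbb E(S-X)^2=\alpha t,\qquad b:=\mathbb ES'<\alpha,\qquad\mathbb ES'^2<\alpha .
$$
Its *penalty* $R$ is defined, up to a constant, by
$$
\gamma=1-b/\alpha,\qquad R'=\gamma\,(S^{-1}-\mathrm{id}).\tag{7}
$$
Thus $S$ is the proximal map of $R/\gamma$, and $\gamma+R''(S(h))=\gamma/S'(h)$.

**Lemma 5.** For an admissible pair, there is a unique unit vector $\hat u\in\bar{\mathcal H}$ such that
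$$
\xi=-W\hat u,\qquad x=S(X+\sqrt t\,\xi),\qquad u=x-X,\qquad\sqrt{\alpha t}\,\hat u=u+\sigma e .
$$
The element $x$, called the *state* of $(t,S)$, is a critical point of the limiting objective with separable penalty $R$.

*Proof.* For jointly Gaussian standard variables $\xi,\xi'$ and Lipschitz $f$,
$$
\mathbb E\big(f(\xi)-f(\xi')\big)^2\le\mathbb Ef'(\xi)^2\;\mathbb E(\xi-\xi')^2 .\tag{8}
$$
This follows from the Hermite expansion and the inequality $1-r^j\le j(1-r)$ for $|r|\le1$. Hence
$$
v\mapsto\big(S(X-\sqrt t\,Wv)-X+\sigma e\big)/\sqrt{\alpha t}
$$
maps the unit sphere to itself with Lipschitz constant $(\mathbb ES'^2/\alpha)^{1/2}<1$. It has a unique fixed point.

By Gaussian integration by parts, the projection of $\bar u=u+\sigma e$ onto $\mathcal G$ is $b\sqrt t\,\xi$. Therefore $(I+W^*/\sqrt\alpha)\bar u=\gamma\bar u$ and $K\bar u=\gamma(\bar u-\sqrt t\,\xi)$. The $\mathcal H$-component of this vector is $\gamma(x-h)=-R'(x)$. ∎

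### C. Stability of the states

The first stability lemma gives a sufficient condition at finite $N$. It is proved in Appendix A.

**Lemma 6.** Let $x$ be the state of an admissible pair. Let $f$ be a function of $(X,h)$ with a finite fourth moment such that
$$
\mathbb E\big[S'(h)(u-f)^2\big]<\alpha t .\tag{9}
$$
There are $\kappa,r,C>0$ such that, w.h.p., for all $\mathbf v,\mathbf z\in\mathbb R^N$ with $\|\mathbf z-x^N\|\le r$,
$$
\langle\mathbf v,\mathbf K\mathbf v\rangle+\langle R''(\mathbf z)\mathbf v,\mathbf v\rangle+C\langle f^N,\mathbf v\rangle^2\ge\kappa\|\mathbf v\|^2 .\tag{10}
$$

By Lemma 4, the same inequality holds in $\mathcal H$ for $\|z-x\|<r$. The choice $f=u$ is always allowed.

The second lemma gives necessary conditions. It uses only perturbations that are orthogonal to all functions of $x$. The nonseparable part of the Hessian of (2) vanishes on these perturbations.

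**Lemma 7.** Let $x$ be the state of an admissible pair. Suppose that, for some $\kappa>0$,
$$
Q(z):=\langle z,Kz\rangle+\mathbb E[R''(x)z^2]\ge\kappa\|z\|^2
$$
for all $z\in\mathcal H$ with $\mathbb E[z\mid x]=0$. Then
$$
\gamma+\inf R''\ge\frac\kappa{1-\mathbb ES'^2/\alpha},\qquad\mathbb E[S'\eta']<\alpha .\tag{11}
$$

*Proof.* Let $\mathcal G_\perp$ be the orthogonal complement of $\xi$ in $\mathcal G$. It is independent of $(X,h)$. Take $z_0\in\mathcal H$ orthogonal to $\mathcal G_\perp$, with $\mathbb E[z_0\mid h]=0$, and solve
$$
z=z_0+S'(h)\,g,\qquad g=-Wz_\perp/\sqrt\alpha,\qquad z_\perp=z-\langle z,\hat u\rangle\hat u .
$$
This is possible because $g\in\mathcal G_\perp$, so that $z\mapsto S'g$ has norm at most $(\mathbb ES'^2/\alpha)^{1/2}<1$. The solution satisfies $\mathbb E[z\mid x]=0$.

Put $p=\langle z,\hat u\rangle=\langle z_0,u\rangle/\sqrt{\alpha t}$. Since $u-\sqrt t\,\xi=x-h$ is a function of $h$, we have $\langle z,\xi\rangle=\sqrt\alpha\,p$. The projection of $z$ onto $\mathcal G$ is therefore $\sqrt\alpha\,p\,\xi+bg$. It follows that $(I+W^*/\sqrt\alpha)z=\gamma z_\perp$ and $Kz=\gamma(z_\perp-g)$. By (7),
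$$
(K+R''(x))z=(\gamma+R''(x))z_0-\gamma p\hat u,\qquad Q(z)=\mathbb E\big[(\gamma+R''(x))z_0^2\big]-\gamma p^2 .
$$

First take $z_0=\varphi(h)(\zeta^2-1)$, with $\varphi$ bounded and $\zeta\in\mathcal G_\perp$ of unit norm. Then $p=0$ and $z_0\perp S'g$, so $\|z\|^2=\|z_0\|^2/(1-\mathbb ES'^2/\alpha)$. Since $\varphi$ is arbitrary and $x$ has full support, the first claim follows.

Next take $z_0=S'(h)(\eta-X)\ne0$ and put $k=\mathbb E[S'\eta']$. Then $\langle z_0,u\rangle=\mathbb E[S'\operatorname{Var}(X\mid h)]=tk$. Hence $0<Q(z)=\gamma tk(1-k/\alpha)$, which gives $k<\alpha$. ∎

## IV. Analysis of continuation

In (4), we may restrict $S$ to smooth functions with $S'>0$ and compactly supported $S''$. Indeed, clipping the argument, mollifying, and adding a small multiple of $h$ approximates both $S$ and $S'$ in $L^2$. For such $S$, the four expectations are continuous in $t$. Thus $\mathcal T$ is open.

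### A. Construction of a schedule

Fix $t_1>t_\star$. We construct a stable schedule with final error $\alpha t_1-\sigma^2$.

*Step 1: a path of states.* Fix $0<b_0<\min(1,\alpha)$. The function $S(h)=b_0h$ satisfies (4) at some large $t_0>t_1$. Conditions (4) are convex in $S$ and open in $t$. A finite partition of unity on $[t_1,t_0]$ therefore gives a continuous family $S_t$ satisfying (4), with $S_{t_0}=b_0h$.

Add to $S_t$ the positive constant that turns the first inequality into an equality. This constant is continuous in $t$ and does not affect the other three inequalities. We obtain admissible pairs whose penalties $R_t$ form a regular family. Their states $x_t$ are continuous in $t$, since they come from uniform contractions.

The choice $f=S_t-\eta_t$ makes the left side of (9) equal to $t\,\mathbb E[S_t'\eta_t']<\alpha t$. By approximation, (9) also holds with $f=\varphi_t(x_t)$ for some $\varphi_t\in C_c^\infty$. Another finite partition of unity makes $\varphi_t$ continuous in $t$. We can take $\varphi_{t_0}=0$, because $b_0<1$.

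*Step 2: a branch of local minima.* Let $\Psi_t(z)=\int_0^z\varphi_t$. As $t$ decreases from $t_0$ to $t_1$, use the penalty
$$
\langle R_t(\mathbf x)\rangle+\frac C2\big(\langle\Psi_t(\mathbf x)\rangle-\mathbb E\Psi_t(x_t)\big)^2 .\tag{12}
$$
It starts from a strictly convex quadratic. Write $F_t$ for the objective. Its Hessian on $\mathbb R^N$ at $\mathbf z$ is
$$
\mathbf K+\operatorname{diag}R_t''(\mathbf z)+C\,\varphi_t(\mathbf z)\otimes\varphi_t(\mathbf z)+C\big(\langle\Psi_t(\mathbf z)\rangle-\mathbb E\Psi_t(x_t)\big)\operatorname{diag}\varphi_t'(\mathbf z).
$$
For large $C$, Lemma 6 bounds the first three terms from below in a neighborhood of each $(t,x_t^N)$. Compactness gives constants that work for all $t$. With $C$ now fixed, the last term becomes negligible after the radius is reduced.

Lemmas 4 and 5 give $\|\nabla F_t(x_t^N)\|\to0$ for each $t$. Hence there are $\kappa,r>0$ such that, on a sufficiently fine finite grid, the following hold w.h.p. for every grid point $s$ and all $t$ in the adjacent cells:

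- $F_t$ is $\kappa$-strongly convex on the ball of radius $r$ around $x_s^N$.
- $\|\nabla F_t(x_s^N)\|\le\kappa r/8$.
- Neighboring centers are within $r/8$ of $x_s^N$.

The minimizers in these balls lie within $r/8$ of the centers. They are continuous in $t$, and they agree on shared cells by uniqueness. They form a curve satisfying (3), and its endpoint is $x_{t_1}^N+o(1)$. Thus $\mathrm{MSE}_\star\le\alpha t_\star-\sigma^2$.

### B. Converse

Fix any stable schedule.

*Step 1: the branch has a limit.* On bounded sets, $\nabla F_\theta$ is uniformly continuous in $\theta$ and $\nabla^2F_\theta$ is bounded, w.h.p. and uniformly in $N$. By (3), $\theta\mapsto\mathbf x_\theta$ then has a modulus of continuity independent of $N$. For $|\theta'-\theta|$ below a fixed constant, gradient descent on $F_{\theta'}$ with a small fixed step, started at $\mathbf x_\theta$, converges to $\mathbf x_{\theta'}$ at a geometric rate independent of $N$. At $\theta'=0$, the same holds from the zero vector.

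By Lemma 4, any fixed number of gradient steps commutes with $f\mapsto f^N$, up to $o(1)$. The corresponding iterates in $\mathcal H$ are therefore Cauchy. Induction along a finite grid yields a continuous curve $x_\theta\in\mathcal H$ with $\|\mathbf x_\theta-x_\theta^N\|\to0$ in probability for each $\theta$. Passing to the limit in (3) gives $\nabla F_\theta(x_\theta)=0$ and $\nabla^2F_\theta(x_\theta)\succeq\kappa$.

Put $t_\theta=(\|x_\theta-X\|^2+\sigma^2)/\alpha$. We work on any interval $[0,\theta_1]$ on which $t_\theta>0$. Define the linearized penalty $R_\theta=\sum_j(\partial_j\Phi_\theta)R_\theta^j$, with the coefficients evaluated at $x_\theta$. It is a regular family, and $x_\theta$ is also critical for the separable penalty $R_\theta$.

Call $\theta$ *good* if $x_\theta$ is the state of an admissible pair with penalty $R_\theta$. At a good $\theta$, Lemma 7 applies with the constant $\kappa$ of (3). We show that every $\theta$ is good.

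*Step 2: zero is good.* Write $R_0(z)=\lambda(z-c)^2/2$ up to a constant. Choose $\gamma\in(0,1)$ with $b:=\gamma/(\gamma+\lambda)=\alpha(1-\gamma)$, and put $S(h)=c+b(h-c)$. Since $b^2<b<\alpha$, the equation
$$
\sigma^2+(1-b)^2\,\mathbb E(X-c)^2+b^2t=\alpha t
$$
has a positive solution. The resulting state is the unique critical point of $F_0$. The same $S$ satisfies (4) for every $t>t_0$, so $t_0\ge t_\star$.

*Step 3: the good set is closed.* Let good points $\theta_n$ tend to $\theta$, and pass to a subsequence with $\gamma_n\to\gamma$. By (11), $\alpha(1-\gamma_n)=\mathbb ES_n'\le\gamma_n/\kappa$. Hence $\gamma>0$ and $\gamma+R_\theta''\ge\kappa$.

Put $S=(\mathrm{id}+R_\theta'/\gamma)^{-1}$. The relations in Lemma 5 pass to the limit, and $S_n'(h_n)\to S'(h)$ boundedly in probability. Finally, (11) keeps $\mathbb ES_n'^2$ uniformly below $\alpha$. Thus $\theta$ is good.

*Step 4: the good set is open.* Let $\theta$ be good, with associated $t,S,\gamma,u$. For $\theta'$ near $\theta$, write $t'=t_{\theta'}$ and $u'=x_{\theta'}-X$. For $(p,q)$ near $(\gamma,\gamma)$, define $U(X,\xi)$ by
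$$
R_{\theta'}'(X+U)+pU=q\sqrt{t'}\,\xi .
$$
The solution is unique because $R_{\theta'}''+p\ge\kappa/2$. We require
$$
\tfrac12\big(\alpha t'-\sigma^2-\mathbb EU^2\big)=0,\qquad\sqrt{t'}\,\mathbb E[U\xi]+\alpha t'(q-1)=0 .\tag{13}
$$
These equations hold at $\theta'=\theta$ and $p=q=\gamma$. Their Jacobian in $(p,q)$ there is
$$
\mathbb E\left[\frac1{\gamma+R_\theta''(x_\theta)}\begin{pmatrix}u^2&-\sqrt t\,u\xi\\-\sqrt t\,u\xi&t\xi^2\end{pmatrix}\right]+\begin{pmatrix}0&0\\0&\alpha t\end{pmatrix}\succ0 .
$$
The implicit function theorem gives solutions with $(p,q)\to(\gamma,\gamma)$ as $\theta'\to\theta$.

By (8), $v\mapsto(U(X,-Wv)+\sigma e)/\sqrt{\alpha t'}$ is still a uniform contraction of the unit sphere. Write its fixed point as $(\tilde u+\sigma e)/\sqrt{\alpha t'}$. Then $\tilde u\to u$ as $\theta'\to\theta$. By (13) and the computation in Lemma 5, the $\mathcal H$-component of $K(\tilde u+\sigma e)$ is $q(\tilde u-\sqrt{t'}\,\xi)$. Thus the objective with separable penalty $R_{\theta'}$ has gradient $(q-p)\tilde u$ at $X+\tilde u$. Its gradient at $X+u'$ is zero.

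Let $d=\tilde u-u'$. Since $\|\tilde u\|=\|u'\|$, we have $d\perp\tilde u+u'$. Hence $\langle\tilde u,d\rangle=\|d\|^2/2$ and $|\langle u,d\rangle|=o(1)\|d\|$. Apply Lemma 6 with $f=u$ along the segment between the two points. For a fixed $\kappa'>0$, it gives
$$
\tfrac12(q-p)\|d\|^2\ge(\kappa'-o(1))\|d\|^2 .
$$
For $\theta'$ close to $\theta$, this forces $d=0$, and then $p=q$. So $x_{\theta'}$ is the state of the admissible pair $\big(t',(\mathrm{id}+R_{\theta'}'/q)^{-1}\big)$.

*Step 5: conclusion.* All $\theta\in[0,\theta_1]$ are good. Suppose that $t_\theta$ ends below $t_\star$. By continuity, there are good points with $t_\theta=t_\star$, and with $t_\theta$ equal to any slightly smaller value.

At the former point, the last three inequalities of (4) hold by admissibility and Lemma 7. The first holds with equality. If $S\ne\eta$, moving $S$ slightly towards $\eta$ makes all four strict. This is impossible, because $\mathcal T$ is open and so $t_\star\notin\mathcal T$.

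Thus $S=\eta$. Then $\sigma^2+m(t_\star)=\alpha t_\star$ and $m'(t_\star)<\alpha$. For $t$ slightly below $t_\star$, it follows that $\sigma^2+m(t)>\alpha t$, so no admissible pair exists there. This contradiction proves Theorem 1. ∎

## V. Phase boundaries

### A. General priors: proof of Theorem 2(a)

The first inequality of (4) implies $\sigma^2+m(t)<\alpha t$. Hence $t_\star\ge t_{\rm AMP}$, with or without the last condition.

For $T\ge t$, smooth the posterior mean of the noisier channel:
$$
S_T(h)=\mathbb E_Z\,\eta_T\big(h+\sqrt{T-t}\,Z\big),\qquad Z\sim\mathcal N(0,1).
$$
This function is nondecreasing, and $\mathbb ES_T'=m(T)/T$. The variance of $\eta_T(h+\sqrt{T-t}\,Z)$ over $Z$ is at least its squared covariance with $Z$, which is $(T-t)S_T'(h)^2$. Therefore
$$
\mathbb E(S_T-X)^2+(T-t)\,\mathbb ES_T'^2\le m(T).\tag{14}
$$

Let $t>t_{\rm AMP}$, so that $m(T)<\alpha T-\sigma^2$ for all $T\ge t$. The error $\mathbb E(S_T-X)^2$ is continuous in $T$ and starts below $\alpha t-\sigma^2$. If it reaches this value, take $T$ slightly before the first such time. Otherwise take $T$ large and use $m(T)\le\operatorname{Var}X$. In both cases (14) gives $\mathbb ES_T'^2<\alpha$. Thus the first three conditions of (4) can be met at every $t>t_{\rm AMP}$.

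To meet all four, let $S$ minimize $\mathbb E(S-X)^2+t\,\mathbb ES'^2$ over the weighted Sobolev space. By (14), the minimum $V$ is at most $m(2t)$.

The minimizer is nondecreasing. Otherwise there are $h_1<h_0<h_2$ with $S(h_1)>S(h_0)>S(h_2)$. If $\eta(h_0)\le S(h_0)$, replace $S$ by $\min(S,S(h_0))$ to the left of $h_0$. If not, replace it by $\max(S,S(h_0))$ to the right. Since $\eta$ is nondecreasing, either change lowers the objective.

The Euler–Lagrange equation is $\mathbb E[(S-X)f]+t\,\mathbb E[S'f']=0$. Taking $f=S-\eta$, $f=S$ and $f=h$ gives
$$
t\,\mathbb E[S'\eta']=V-m(t),\qquad\mathbb E[(S-X)X]=-V,\qquad2t\,\mathbb ES'=V .
$$
So (4) holds whenever $\sigma^2+m(2t)<\alpha t$. This yields $t_\star(\alpha)\le t_{\rm AMP}(\alpha/2)/2$, as required. ∎

### B. Binary signals: proof of Theorem 2(b)

Both thresholds are invariant under affine changes of $X$, so take $X=\pm1$. The ratio $m(t)/t$ tends to zero at both ends and has a maximizer $t_c$. Suppose that $\alpha_\star=\alpha_{\rm BO}=:\alpha$.

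Put $\Lambda=(h-\eta)\eta'/t-\eta''$. Integration by parts against the density of $h$ gives
$$
\mathbb E[S'\eta']=m'+\mathbb E[(S-\eta)\Lambda],\qquad t\,\mathbb E\Lambda^2=t\,\mathbb E\eta''^2+\mathbb E[\eta'^2-\eta'^3].
$$
By (5) and Cauchy–Schwarz, every $t$ satisfies
$$
(m'(t)-\alpha)_+^2\le(\alpha t-m(t))\,\mathbb E\Lambda^2 .
$$
Expanding as $t\uparrow t_c$ gives $-m''(t_c)\le\frac12\mathbb E\Lambda^2$. By (1), this is
$$
t\,\mathbb E\eta''^2\le3\,\mathbb E[\eta'^3-\eta'^2]\qquad\text{at }t=t_c .\tag{15}
$$

Here $\eta=\tanh v$ with $v=h/t$, and the density of $v$ is proportional to $e^{-tv^2/2}\cosh v$. Let $M_j=\mathbb E\operatorname{sech}^{2j}v$. At $t=t_c$, the relation $m'=m/t$ gives $M_2=tM_1$, and (15) becomes
$$
7M_3\ge(4+3t)M_2 .\tag{16}
$$

Integrating $(\operatorname{sech}v\tanh v)'$ against $e^{-tv^2/2}$ and using $v\tanh v\ge\tanh^2v$ gives $2M_2-M_1\ge t(M_1-M_2)$. Thus $t^2+t\ge1$, so $t>3/5$.

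Integrating $(\operatorname{sech}^3v\tanh v)'$ by parts twice gives
$$
4M_3-3M_2=\frac t3\,\mathbb E\big[(1-tv^2)\operatorname{sech}^4v\big]\le\frac t3M_2 .
$$
Together with (16), this forces $t\le15/29<3/5$, a contradiction. ∎

### C. Bernoulli–Gaussian signals: proof of Theorem 2(c)

The posterior mean violates the last two conditions of (4) wherever $m'\ge\alpha$. We repair it by mixing it with a thresholding function that rises later and more gradually.

Write $\alpha_0=\alpha_{\rm BO}$, $L=\log(1/\rho)$ and $\mathcal C=\{t:m'(t)\ge\alpha_0/2\}$. Appendix B proves the following estimates.

**Lemma 8.** As $\rho\to0$, we have $\alpha_0\asymp\rho L$. Uniformly on $\mathcal C$,
$$
t\asymp1/L,\qquad\alpha_0\ge0.85\,m',\qquad m''=o(\rho L^3).
$$
There is an odd nondecreasing function $\tilde S$, smooth in $(t,h)$ and equal to $h/(1+t)$ for large $|h|$, with the following bounds on $\mathcal C$. With $d=\tilde S-\eta$ and $\epsilon=1/24$,
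$$
\mathbb E\tilde S'=O(\rho),\qquad\mathbb Ed^2=O(\rho/L),\qquad\mathbb E\tilde S'^2\le\epsilon^2m',
$$
$$
\mathbb E[\eta'd^2]\le(1+\epsilon)tm',\qquad\mathbb E[\tilde S'd^2]\le(\tfrac23+\epsilon)tm' .
$$

Let $\alpha\ge\alpha_0$ and $t>t_{\rm AMP}$. Define
$$
\Delta=\alpha t-\sigma^2-m(t)>0,\qquad\omega=\big(m'-\alpha+2\alpha_0\Delta/t\big)_+,\qquad\lambda=4\omega/m' .
$$
All estimates below are uniform in $\alpha$ and $\sigma$. Since $\Delta\le\alpha t$ and $\alpha_0\to0$, the condition $\omega>0$ implies $t\in\mathcal C$, $\alpha=O(\rho L)$ and $\lambda\le4/5$.

If $m'(t)>\alpha$, let $t_2>t$ be the first point with $m'(t_2)=\alpha$. Then $[t,t_2]\subset\mathcal C$, and
$$
\Delta(t)\ge\Delta(t)-\Delta(t_2)=\int_t^{t_2}(m'-\alpha)\ge\frac{(m'(t)-\alpha)^2}{2\sup_{\mathcal C}|m''|}.
$$
Also, $(\alpha_0\Delta/t)^2=O(\rho^3L^4)\Delta$ when $\omega>0$. Hence $\omega^2=o(\rho L^3)\Delta$, and so $\lambda^2\mathbb Ed^2=o(1)\Delta$. For small $\rho$, we can therefore set
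$$
S_t=\eta+\lambda d+c_t,\qquad c_t=\big(\Delta-\lambda^2\mathbb Ed^2\big)^{1/2}.
$$

Since $d$ is odd, $\sigma^2+\mathbb E(S_t-X)^2=\alpha t$. The mean slope $b=\mathbb ES_t'$ satisfies $b\le\alpha_0$ and $b<\alpha$. By convexity,
$$
\mathbb ES_t'^2\le(1-\lambda/4)m'\le\alpha-2\alpha_0\Delta/t .
$$
Thus $(t,S_t)$ is admissible.

Next, $\mathbb E[\tilde S'\eta']\le\epsilon m'$ on $\mathcal C$ by Cauchy–Schwarz. Using parity and the inequality $1-\lambda+\lambda^2-\lambda^3/3\le1-\lambda/3$ on $[0,1]$, we obtain
$$
\begin{aligned}
\mathbb E[S_t'u^2]&=t\,\mathbb E[S_t'\eta']+\lambda^2\,\mathbb E[S_t'd^2]+bc_t^2\\
&\le tm'\big(1-\lambda+\lambda^2-\lambda^3/3+2\epsilon\lambda\big)+\alpha_0\Delta\\
&\le tm'(1-\lambda/4)+\alpha_0\Delta<\alpha t .
\end{aligned}
$$
So (9) holds with $f=0$.

On compact $t$-intervals, $S_t'$ is jointly continuous, bounded away from zero and uniformly Lipschitz. It tends uniformly to $1/(1+t)$ as $|h|\to\infty$. The penalties (7) therefore form a regular family. Step 2 of Sec. IV A applies with $\varphi_t=0$, which makes the schedule separable.

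For large $t_0$, we have $\lambda=0$ and $\sup\eta'<1$. Thus $R_{t_0}$ is strongly convex, and we join it to a quadratic by linear interpolation. The schedule can end at any $t_1>t_{\rm AMP}$, which proves the claim. ∎

### D. Exact recovery: proof of Corollary 3

By Theorem 1, choose a schedule with $\|\hat{\mathbf x}-\mathbf x^0\|\le\varepsilon^2$ w.h.p. Let $I$ be the support of $\mathbf x^0$, and let $\omega_i=\varepsilon/(|\hat x_i|+\varepsilon)$. Apart from at most $\varepsilon^2N$ indices, we have $\omega_i\ge1/2$ off $I$ and $\omega_i\le\min(1,\varepsilon/|x_i^0|)$ on $I$.

If recovery fails, some $\mathbf v\in\ker\mathbf A$ with $|\mathbf v|_2=1$ satisfies $\sum_{I^c}\omega_i|v_i|\le\sum_I\omega_i|v_i|$. Cauchy–Schwarz then gives $|\mathbf v_{I^c}|_1\le\delta\sqrt N$, where $\delta\to0$ as $\varepsilon\to0$.

For every unit vector with this property, a standard Gaussian vector $\mathbf g$, and any $T>0$,
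$$
\mathbf g\cdot\mathbf v\le|\mathbf g_I|_2+T\delta\sqrt N+\big|(|\mathbf g|-T)_+\big|_2 .
$$
Take $T$ large and then $\varepsilon$ small. Since $\mathbb P(X\ne0)<\alpha$, this set of unit vectors has Gaussian width at most $(1-c)\sqrt M$ for some $c>0$. It is independent of $\mathbf A$. Gordon's escape theorem [22] states that $\ker\mathbf A$ misses such a set w.h.p. ∎

## VI. Discussion and Conclusion

Theorem 1 reduces the design of a stable continuation to one scalar convex problem for each effective noise level. For the model of [7] at small density, well-conditioned local minima of separable penalties lead from ridge regression to arbitrarily small error throughout the region where Bayes-optimal AMP succeeds. For binary signals, there is an interval of measurement rates in which AMP succeeds and no stable schedule does.

Lemma 7 separates three requirements. The first is $\gamma+R''>0$, a strict form of the continuity condition enforced by adaptive smoothing [7]. The second is the dAT condition, which continuity does not imply. At the boundary $\varepsilon=\sqrt\lambda$ in the notation of [7], the log-sum proximal map has an inverse-square-root singularity in its slope, so $\mathbb ES'^2=\infty$. Inequality (14) shows that a suitable penalty can always meet these two requirements. The third, $\mathbb E[S'\eta']<\alpha$, concerns a perturbation that preserves the histogram of the estimate to first order. It is this additional requirement that can separate continuation from AMP.

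Several limitations remain. The converse covers smooth, deterministic schedules with curvature bounded away from zero. It says nothing about dynamics that jump between branches or pass through marginal minima, and penalties with a cusp are covered only after smoothing. The optimal schedules use the prior. Finally, we have not proved $\alpha_\star=\alpha_{\rm BO}$ for Bernoulli–Gaussian signals of every density. For $\rho>\rho_0$, the threshold is given by (5), and equality is a scalar question that we leave open.

## Appendix A: Derivation of Eq. (10)

We omit the superscript $N$ on sampled vectors. Put $w=(u-f)/\sqrt{\alpha t}$.

*Choice of constants.* The function $\mu\,\mathbb E(\mu+R''(x))^{-1}-\alpha(1-\mu)$ vanishes at $\mu=\gamma$. Its derivative there is $(\alpha-\mathbb ES'^2)/\gamma>0$. Choose $\mu$ slightly below $\gamma$, and put $\beta=\mu/(\alpha(1-\mu))$.

By this observation and (9), there are $\nu<\mu<\mu'$ with $\nu+\inf R''>0$ such that $D=(\nu+R''(x))^{-1}$ satisfies
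$$
\beta\,\mathbb ED<1,\qquad\mu'\,\mathbb E[Dw^2]<1 .\tag{A1}
$$
Choose $C$ so that $\mu\langle\hat u,\mathbf v\rangle^2\le\mu'\langle w,\mathbf v\rangle^2+C\langle f,\mathbf v\rangle^2$ for all $\mathbf v\in\mathbb R^N$.

*A finite-rank bound.* Let $\zeta_0,\dots,\zeta_n$ be standard Gaussians, independent of each other and of $(X,h)$. The Gram matrix of $\sqrt{\mu'}\,w,\sqrt\beta\,\zeta_0,\dots,\sqrt\beta\,\zeta_n$ with weight $D$ is diagonal. By (A1), its entries are below one.

Unit linear combinations of these variables have fourth moments bounded independently of $n$. For fixed $n$, their empirical second and fourth moments converge uniformly in the coefficients. By Cauchy–Schwarz, replacing $x^N$ by $\mathbf z$ changes the empirical Gram matrix by $O(\|\mathbf z-x^N\|)$ in operator norm, with a constant independent of $n$.

Hence there is $r>0$, independent of $n$, such that w.h.p. this Gram matrix is at most the identity whenever $\|\mathbf z-x^N\|\le3r$. Equivalently, for all such $\mathbf z$ and all $\mathbf v$,
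$$
\mu'\langle w,\mathbf v\rangle^2+\beta\sum_{j=0}^n\langle\zeta_j,\mathbf v\rangle^2\le\big\langle(\nu+R''(\mathbf z))\mathbf v,\mathbf v\big\rangle .\tag{A2}
$$

*Conditioning.* Fix a small $\delta<r$. Choose $n$ and $\tilde x,\tilde f\in\operatorname{span}(a_1,\dots,a_n)$ within $\delta$ of $x,f$. Take $n$ large enough that the normalized projection $a_0'$ of $\hat u$ onto $\operatorname{span}(a_0,\dots,a_n)$ is within $\delta$ of $\hat u$.

Complete $a_0'$ to an orthonormal basis $a_0',\dots,a_n'$ of this span. For $j\ge1$ we have $a_j'\perp\hat u$, so $\zeta_j=Wa_j'$ is independent of $(X,h)$.

We use the elementary inequality
$$
(p+q)^2\ge\mu p^2-\frac\mu{1-\mu}\,q^2 .\tag{A3}
$$
For $p\ge0$, it remains true with $(p+q)_+^2$ on the left.

Rotate the sum in (6) to the new basis, discard the term $j=0$, and apply (A3). For unit $\mathbf v$ and $\|\mathbf z-x^N\|\le r$, the left side of (10) is at least
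$$
\frac{|\mathbf G_n\mathbf P_n\mathbf v|_2^2}{MN}+B(\mathbf v)-O(\delta)-o(1),
$$
where
$$
B(\mathbf v)=\sum_{j=1}^n\big(\mu\langle a_j',\mathbf v\rangle^2-\beta\langle\zeta_j,\mathbf v\rangle^2\big)+C\langle\tilde f,\mathbf v\rangle^2+\min_{\|\mathbf z-\tilde x\|\le2r}\langle R''(\mathbf z)\mathbf v,\mathbf v\rangle .
$$
The function $B$ is continuous and independent of $\mathbf G_n$.

*Gaussian comparison.* We use Gordon's inequality in the following form [22,23]. For independent standard Gaussian $\mathbf G,\mathbf g,\boldsymbol\zeta$ and a continuous function $\psi$ on a compact set,
$$
\mathbb P\big(\exists\mathbf v:|\mathbf G\mathbf P\mathbf v|_2<\psi(\mathbf v)\big)\le2\,\mathbb P\big(\exists\mathbf v:(|\mathbf g|_2|\mathbf P\mathbf v|_2+\boldsymbol\zeta\cdot\mathbf P\mathbf v)_+\le\psi(\mathbf v)\big),
$$
where $\mathbf P$ is a fixed projection. Apply it conditionally, with $\psi=\sqrt{MN(2\kappa-B)}$ on the unit vectors with $B\le2\kappa$.

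It remains to show that, w.h.p., every unit $\mathbf v$ satisfies
$$
\big(\|\mathbf P_n\mathbf v\|+\langle\zeta_0,\mathbf v\rangle/\sqrt\alpha+o(1)\big)_+^2+B(\mathbf v)>2\kappa ,
$$
where $\zeta_0$ is a new independent Gaussian vector. We have
$$
\|\mathbf P_n\mathbf v\|^2+\sum_{j\ge1}\langle a_j',\mathbf v\rangle^2=1-\langle\hat u,\mathbf v\rangle^2+O(\delta)+o(1).
$$
By (A3), the choice of $C$, and (A2), the left side of the required inequality is at least $\mu-\nu-O(\delta)-o(1)$. Taking $\kappa=(\mu-\nu)/3$ and $\delta$ small proves Lemma 6. ∎

## Appendix B: Derivation of the estimates in Lemma 8

Put
$$
c=\log\frac{1-\rho}\rho+\frac12\log\frac{1+t}t,\qquad v=\frac h{\sqrt{t(1+t)}},\qquad\ell=\frac{v^2}2-c,\qquad q(\ell)=\frac1{1+e^{-\ell}} .
$$
Then $q=\mathbb P(X\ne0\mid h)$, $\mathbb Eq=\rho$, and
$$
\eta=\frac{hq}{1+t},\qquad\eta'=\frac{q+v^2q'}{1+t},\qquad t\eta''^2=\frac{(3vq'+v^3q'')^2}{(1+t)^3}.
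$$
Given $X\ne0$, the variable $v$ is Gaussian with variance $1/t$. Therefore
$$
\mathbb E[v^{2j}q\,g(\ell)]=\rho\int_{-c}^\infty\big(2(c+\ell)\big)^jg(\ell)\sqrt{\frac t{\pi(c+\ell)}}\;e^{-t(c+\ell)}\,d\ell .\tag{B1}
$$

Let $z=tc$ and $w(z)=\sqrt{z/\pi}\,e^{-z}$. If $z$ stays in a compact subset of $(0,\infty)$, then $c\sim L$ and $t\asymp1/L$. For fixed $j$ and fixed $g$ with $|g|\le Ce^{-|\ell|}$, (B1) then gives, uniformly in $z$,
$$
\mathbb E[v^{2j}q\,g]=\rho\,2^jc^{j-1}w(z)\Big(\int g\,d\ell+o(1)\Big).\tag{B2}
$$

*Location of $\mathcal C$.* Evaluate $m/t\ge\mathbb E[v^2q']/(1+t)$ at $z=1$ using (B1). With Jensen's inequality, this gives
$$
\alpha_0\ge(2-o(1))\rho L\int_0^1w,\qquad\int_0^1w\ge\frac{2e^{-3/5}}{3\sqrt\pi}>0.852\max w .\tag{B3}
$$

For every $t$, use $q(1-q)^2\le e^{-|\ell|}$ and split (B1) at $|\ell|=c/2$. This gives
$$
m'\le C\rho\big(1+c\sqrt z\,e^{-z/2}\big).
$$
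If $c>2L$, then $t\le1/(e^c-1)$, and this bound is $O(\rho)$. Consequently $\alpha_0\le\sup m'=O(\rho L)$, and $z$ stays in a fixed compact subset of $(0,\infty)$ on $\mathcal C$.

*Derivatives of $m$.* The substitution $dq=q(1-q)\,d\ell$ gives
$$
\int\frac{q'^2}q\,d\ell=\frac12,\qquad\int\frac{q'^3}q\,d\ell=\frac1{12},\qquad\int\frac{q''^2}q\,d\ell=\frac16 .
$$
By (B2), $m'\sim2\rho c\,w(z)$ on $\mathcal C$, so (B3) gives $\alpha_0\ge0.85\,m'$. The terms of order $\rho L^2$ in $2\mathbb E\eta'^3$ and $t\,\mathbb E\eta''^2$ cancel. By (1), $tm''=o(\rho L^2)$.

*The thresholding function.* Fix a smooth nondecreasing function $\chi_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi(\ell)=\chi_0(\ell/B)$ and $\tilde S=h\chi/(1+t)$. Note that $\chi\le2q$.

For fixed $B$, (B2) gives $\mathbb E\tilde S'=O(\rho)$ and $\mathbb Ed^2=O(t\rho)$. It also gives, uniformly on $\mathcal C$,
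$$
\frac{\mathbb E\tilde S'^2}{m'}\to2\!\int\!\frac{\chi'^2}q,\qquad\frac{\mathbb E[\eta'd^2]}{tm'}\to2\!\int\!(1-q)(\chi-q)^2,\qquad\frac{\mathbb E[\tilde S'd^2]}{tm'}\to2\!\int\!\frac{\chi'(\chi-q)^2}q .
$$
As $B\to\infty$, these limits tend to $0$, $1$ and $2/3$, respectively. Fixing $B$ large and then taking $\rho$ small completes the proof. ∎

## References

1. A. Blake and A. Zisserman, *Visual Reconstruction* (MIT Press, 1987).
2. F. Krzakala, M. Mézard, F. Sausset, Y. Sun and L. Zdeborová, J. Stat. Mech. (2012) P08009.
3. M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57**, 764 (2011).
4. M. Celentano, A. Montanari and Y. Wu, *The estimation error of general first order methods*, COLT (2020).
5. M. Celentano and A. Montanari, *Fundamental barriers to high-dimensional regression with convex penalties*, Ann. Stat. **50**, 170 (2022).
6. B. Tan, A. Yang and C. Rush, arXiv:2608.07432.
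7. K. Morita, F. Ricci-Tersenghi and M. Ohzeki, *Phase transition in compressed sensing using log-sum penalty and adaptive smoothing*, arXiv:2604.13511.
8. A. Sakata and T. Obuchi, J. Stat. Mech. (2021) 093401.
9. X. Gu, A. Sakata and T. Obuchi, arXiv:2512.17426.
10. D. Barbier, C. Lucibello, L. Saglietti, F. Krzakala and L. Zdeborová, J. Stat. Mech. (2025) 063402.
11. F. Antenucci, S. Franz, P. Urbani and L. Zdeborová, Phys. Rev. X **9**, 011020 (2019).
12. Z. Wang, H. Liu and T. Zhang, Ann. Stat. **42**, 2164 (2014).
13. M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot and F. Krzakala, arXiv:2502.20003.
14. A. Montanari and B. Saeed, *Topological trivialization in non-convex empirical risk minimization*, arXiv:2602.14969.
15. R. Gribonval, IEEE Trans. Signal Process. **59**, 2405 (2011).
16. M. Advani and S. Ganguli, *An equivalence between high dimensional Bayes optimal inference and M-estimation*, NeurIPS (2016).
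17. E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).
18. M. Celentano, *Sudakov–Fernique post-AMP, and a new proof of the local convexity of the TAP free energy*, Ann. Probab. **52** (2024).
19. D. Guo, Y. Wu, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **57**, 2371 (2011).
20. E. J. Candès, M. B. Wakin and S. P. Boyd, J. Fourier Anal. Appl. **14**, 877 (2008).
21. Y. M. Lu, *Householder dice*, IEEE Trans. Inf. Theory **67** (2021).
22. Y. Gordon, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **1317**, 84 (1988).
23. C. Thrampoulidis, S. Oymak and B. Hassibi, *Regularized linear regression: a precise analysis of the estimation error*, COLT (2015).
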